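# The exponent of greedy matching on the line with random arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the greedy algorithm for online minimum matching on the real line when $n$ requests arrive in uniformly random order. The known bounds on its competitive ratio are $n^{0.292}$ and $n$. Let $\gamma\approx0.2938$ be the root of $(1+\gamma)^{1+\gamma}=2\gamma^\gamma$. We prove that the expected cost is at most $15n^\gamma\,\mathsf{OPT}+O(D\log^2 n)$, where $D$ is the distance between the outermost servers, and that no smaller exponent is possible in a bound of this form. If the algorithm has one spare server at each server location, the additive term disappears and the ratio is $\Theta(n^\gamma)$. More generally, with an $\varepsilon$-fraction of spare servers at each location, rounded up, the ratio is $\Theta(\min\{n,1/\varepsilon\}^\gamma)$ for $0<\varepsilon\le1$. Whether the additive term can be dropped without spare servers remains open.

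*Keywords:* Online matching, Random order, Greedy algorithm, Random serial dictatorship, Resource augmentation

## 1. Introduction

An instance of online matching on the line consists of $n$ servers and $n$ requests, all of which are points of $\mathbb R$. Points may coincide. We call a location of servers a *site*, write $S$ for the set of sites, and let $c_s$ be the number of servers at $s\in S$. The requests arrive one at a time. Each must be assigned to an available server on arrival, at a cost equal to the distance between the two. We write $\mathsf{OPT}$ for the cost of a cheapest perfect matching.

The greedy algorithm gives each request the nearest available server. It describes drivers who park along a street without any coordination. If an adversary chooses the arrival order, greedy can pay $2^n-1$ times the optimum [10,12]. If the order is uniformly random, greedy coincides with the truthful mechanism known as random serial dictatorship. For this model, Caragiannis et al. [4] and Gairing and Klimm [8] proved an upper bound of $n$ on the competitive ratio in every metric space. They also gave polynomial lower bounds on the line, the one in [8] being $n^{(\ln3-\ln2)/\ln4}\approx n^{0.292}$.

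Charikar et al. [5] recently showed that the upper bound is tight up to a factor $O(\sqrt{\log n})$ in general metric spaces. Their construction lets a cascade of displaced requests branch along many routes. The line offers no such routes, and we are not aware of a published improvement of either bound there.

### 1.1. Our results

We show that on the line the lower bound of Gairing and Klimm has almost the right exponent, once a small additive term or one spare server per site is allowed. Let $\gamma\approx0.2938$ be the unique solution in $(0,1)$ of
$$(1+\gamma)^{1+\gamma}=2\gamma^\gamma .$$
All results concern the line and uniformly random arrival order.

* **The original model.** If the servers lie in an interval of length $D$, then greedy has expected cost at most $15n^\gamma\,\mathsf{OPT}+2H_n^2D$, where $H_n$ is the $n$th harmonic number (Theorem 1). The additive term does not depend on the requests. The exponent $\gamma$ cannot be lowered, even if an additive term $n^{o(1)}D$ is allowed (Theorem 3).
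* **Cost as a function of the optimum.** Consider instances in $[0,1]$ with $\mathsf{OPT}\le\delta n$, where $n$ is large and $(H_n^2/n)^{1+\gamma}\le\delta\le1$. The worst expected cost of greedy on these instances is $\Theta(\delta^{1/(1+\gamma)}n)$, and $1/(1+\gamma)\approx0.7729$ (Theorems 1 and 3). The analysis in [8] gives $O(\delta^{1/2}n)$.
* **Spare servers.** Give greedy $\lceil\varepsilon c_s\rceil$ additional servers at each site $s$, where $0<\varepsilon\le1$. Its competitive ratio against the original optimum is then $\Theta(\min\{n,1/\varepsilon\}^\gamma)$, with no additive term (Theorems 2 and 3). For $\varepsilon\le1/n$ this means one spare server per site and a ratio of $\Theta(n^\gamma)$.

We do not determine the purely multiplicative ratio without spare servers. We raise its lower bound to $\Omega(n^\gamma)$, and we obtain the matching upper bound only for instances with $\mathsf{OPT}\ge n^{-\gamma}H_n^2D$. On all other instances, including those of [8], our guarantee is an expected cost of $O(D\log^2n)$.

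The upper bounds rest on a new potential function. It is within constant factors of the cost of matching the remaining requests optimally, but it does not grow when a site runs out of servers. With $m$ requests remaining, an arrival multiplies it by at most $1+\gamma/m$ in expectation, up to a rounding error. The corresponding factor in the analysis of [8] is $1+1/m$. Either the additive term or the spare servers absorb the error.

### 1.2. Related work

Kalyanasundaram and Pruhs [10] and Khuller et al. [12] introduced online metric matching and showed that the best deterministic ratio is $2n-1$. Raghvendra gave an algorithm with the optimal ratio $\Theta(\log n)$ for random arrivals [13], and proved that it is $O(\log n)$-competitive on the line under adversarial arrivals [14]. This algorithm may send a request past a closer available server.

Greedy with enlarged capacities has been studied for adversarial order. Kalyanasundaram and Pruhs [11] showed that doubling all capacities makes its ratio logarithmic. Caragiannis et al. [4] determined the ratio for every integer augmentation factor; see also Arndt et al. [2]. The model with one spare server per site is due to Chung et al. [7], who used it to obtain polylogarithmic guarantees through tree embeddings.

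Another line of work draws the locations at random. For uniformly distributed points, greedy was analyzed on the line by Akbarpour et al. [1] and Balkanski et al. [3], and in higher dimensions by Yang and Yu [15]. In the present paper the locations are adversarial.

Our lower bound adapts the construction of [4,8], which places geometrically growing groups at points with doubling distances. We change the growth rate and displace many requests instead of one. The process then becomes nearly deterministic, as in the large-market limit of Che and Kojima [6].

## 2. Upper bound without spare servers

For $0\le\varepsilon\le1$, let $\mathsf{ALG}_\varepsilon$ be the cost of greedy when site $s$ holds $c_s+\lceil\varepsilon c_s\rceil$ servers, and let $\mathsf{ALG}=\mathsf{ALG}_0$. The benchmark $\mathsf{OPT}$ always uses the original servers. Each request breaks ties by a fixed preference for left or right. Expectations are over the arrival order.

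**Theorem 1.** *If the servers lie in an interval of length $D$, then*
$$\mathbb E[\mathsf{ALG}]\le15\,n^\gamma\,\mathsf{OPT}+2H_n^2D .$$
*If all servers and requests lie in $[0,1]$ and $\mathsf{OPT}\le\delta n$ with $0<\delta\le1$, then*
$$\mathbb E[\mathsf{ALG}]\le13\,\delta^{1/(1+\gamma)}n+3H_n^2 .$$

We develop the tools for all $\varepsilon\ge0$, since Section 3 uses them too.

### 2.1. The potential of an interval

Put $\rho=\gamma/(1+\gamma)$. The function $x^\gamma(1-x)$ increases on $[0,\rho]$ and decreases on $[\rho,1]$. The definition of $\gamma$ gives
$$\rho^\gamma(1-\rho)=\tfrac12,\qquad\rho^{1+\gamma}=\tfrac\gamma2 .\tag{1}$$
For $A,B\ge0$ define
$$h(A,B)=\max_{0\le x\le1}x^\gamma\big((1-x)A+xB\big),\qquad g(A,B)=h(A,B)-\tfrac A2 .$$
Informally, $(1-x)A+xB$ is a surplus of servers that drifts from $B$ towards $A$ while the fraction $x$ of remaining requests shrinks. The factor $x^\gamma$ charges for the requests used up.

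**Lemma 1.** *The following hold for $A,B\ge0$.*

*(a) The function $h$ is convex and non-decreasing in both arguments. Moreover, $h(A,B)\ge B=h(B,B)$, $h(A,0)=A/2$, and $h(A,B+1)\le h(A,B)+1$.*

*(b) The function $g$ is non-increasing in $A$, and $g(A,B)\ge\gamma B/2$. If $A\ge B$, then $g(A,B)\le B/2$.*

*(c) If $A\ge B+1$, then $(A-B-1)\big(h(A,B+1)-h(A,B)\big)\le\gamma\,h(A,B)$.*

*(d) $h(A+\gamma,B+1)\ge h(A,B)+\gamma$.*

**Proof.** Part (a) follows from (1) and the fact that $h$ is a maximum of linear functions with coefficients in $[0,1]$.

For (b), write
$$g(A,B)=\max_x\Big[\big(x^\gamma(1-x)-\tfrac12\big)A+x^{1+\gamma}B\Big].$$
The coefficient of $A$ is never positive, and $x=\rho$ gives the value $\gamma B/2$. For $A\ge B$ we get $g(A,B)\le g(B,B)=B/2$.

For (c), let $j=A-B-1$ and assume $j>0$. Choose $x$ with $h(A,B+1)=x^\gamma(A-xj)$. Using $xj/(j+1)$ in the definition of $h(A,B)$ shows that
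$$h(A,B+1)\le(1+1/j)^\gamma h(A,B)\le(1+\gamma/j)\,h(A,B).$$

For (d), the maximum defining $h(A,B)$ is attained at some $x\ge\rho$, because both coefficients increase on $[0,\rho]$. With this $x$,
$$h(A+\gamma,B+1)-h(A,B)\ge x^\gamma\big((1-x)\gamma+x\big).$$
The right side increases with $x$ and equals $\gamma$ at $x=\rho$. □

A *profile* on a bounded interval $(a,b)$ is a bounded non-increasing function $G:(a,b)\to\mathbb Z_{\ge0}$. Write $\mu=(a+b)/2$ and $z(y)=(a+y)/2$. Let $\hat G$ be the function that equals $G$ near $a$ and satisfies
$$\hat G(y)=h\big(\hat G(z(y)),G(y)\big)\qquad\text{for all }y\in(a,b).\tag{2}$$
This is well defined. Indeed, $G$ is constant on some interval $(a,a+\eta)$, where (2) holds because $h(B,B)=B$. Equation (2) then determines $\hat G$ on $(a,a+2^i\eta)$ for $i=1,2,\dots$ in turn. The inductions below follow this order. By Lemma 1(a) and induction, $\hat G$ is non-increasing and $\hat G\ge G$.

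The *potential* of $G$ is
$$\Phi(G)=\int_\mu^b\hat G(y)\,dy .$$
Since $\int_a^b\frac12\hat G(z(y))\,dy=\int_a^\mu\hat G(y)\,dy$, we also have
$$\Phi(G)=\int_a^bg\big(\hat G(z(y)),G(y)\big)\,dy .\tag{3}$$
Finally, let $\Delta(y)=h\big(\hat G(z(y)),G(y)+1\big)-\hat G(y)$, and note that $0\le\Delta(y)\le1$.

**Lemma 2.** *Let $G$ be a profile on $(a,b)$.*

*(a) If $G_1,G_2$ are profiles on $(a,b)$ with $2G\le G_1+G_2$, then $2\Phi(G)\le\Phi(G_1)+\Phi(G_2)$. In particular, $\Phi$ is monotone.*

*(b) $\frac\gamma2\int_a^bG\le\Phi(G)\le\frac12\int_a^bG$.*

*(c) If $a<w<b$ and $G_1,G_2$ are the restrictions of $G$ to $(a,w)$ and $(w,b)$, then $\Phi(G)\le\Phi(G_1)+\Phi(G_2)$.*

*(d) If $G\ge1$ on $(a,\mu)$, then $\gamma\int_\mu^b\Delta\le\Phi(G)-\Phi\big((G-1)^+\big)$.*

**Proof.** (a) Since $h$ is convex and monotone, induction gives $2\hat G\le\hat G_1+\hat G_2$.

(b) We have $\hat G(z(y))\ge G(y)$, so the claim follows from (3) and Lemma 1(b).

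(c) On $(a,w)$ we have $\hat G=\hat G_1$, so the integrands in (3) for $G$ and $G_1$ agree there.

On $(w,b)$ we claim that $\hat G\ge\hat G_2$. Near $w$ this holds because $\hat G\ge G=\hat G_2$. If it holds at $(w+y)/2$, then
$$\hat G\Big(\frac{a+y}2\Big)\ge\hat G\Big(\frac{w+y}2\Big)\ge\hat G_2\Big(\frac{w+y}2\Big),\tag{4}$$
and (2) gives $\hat G(y)\ge\hat G_2(y)$. This proves the claim, and hence (4) for all $y\in(w,b)$. As $g$ is non-increasing in its first argument, the integrand for $G$ is at most the integrand for $G_2$ on $(w,b)$.

(d) Let $J=(G-1)^+$. By Lemma 1(d) and induction, $\hat G\ge\hat J+\gamma$ wherever $G\ge1$. Now let $y\in(\mu,b)$. If $G(y)\ge1$, then $\hat G(y)-\hat J(y)\ge\gamma\ge\gamma\Delta(y)$. If $G(y)=0$, then
$$\hat G(y)-\hat J(y)=\tfrac12\big(\hat G(z(y))-\hat J(z(y))\big)\ge\tfrac\gamma2 ,$$
while $\Delta(y)=g(\hat G(z(y)),1)\le\frac12$ by Lemma 1(b). Integrating over $(\mu,b)$ proves the claim. □

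### 2.2. One step of the algorithm

Let all servers lie in $[0,D]$ with $D>0$; the case $D=0$ is trivial. We may assume that the requests lie in $[0,D]$ as well. Moving an outside request to the nearest endpoint changes no choice of greedy, and it lowers $\mathsf{ALG}_\varepsilon$ and $\mathsf{OPT}$ by the same amount.

We say that the process is at *stage* $m$ when $m$ requests are still *pending*, that is, have not yet arrived. At any stage let
$$F(y)=\#\{\text{available servers}\le y\}-\#\{\text{pending requests}\le y\}-\sum_{s\in S,\ s\le y}\lceil\varepsilon c_s\rceil ,$$
and let $W=\int|F|$. The function $F$ vanishes outside $[0,D]$. We add the stage as a subscript where needed. The classical formula for optimal matchings on the line gives $W_n=\mathsf{OPT}$.

The sites that still have a server, together with the two artificial points $-2D$ and $3D$, divide $(-2D,3D)$ into open intervals called *gaps*. On each gap, $F$ is non-increasing. The artificial points are so distant that a request in a gap is always served at a nearest endpoint of that gap. Let $\operatorname{dist}(x)$ be the distance from $x$ to the nearest available server.

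**Lemma 3.** *At any stage at which some server is available,*
$$\sum_{r\text{ pending}}\operatorname{dist}(r)+\sum_{s\in S}\lceil\varepsilon c_s\rceil\operatorname{dist}(s)\le W .$$
*In particular, the expected cost $C_m$ of the request served at stage $m\ge1$ is at most $\mathbb E[W_m]/m$.*

**Proof.** Place one token at each pending request and $\lceil\varepsilon c_s\rceil$ tokens at each site $s$. Only tokens inside gaps contribute to the left side.

In a gap $(a,b)$, the function $F$ drops by one at each token. We can therefore give the tokens distinct integer levels such that a token at $x$ with level $j$ has $F\ge j$ on $(a,x)$ and $F\le j-1$ on $(x,b)$. If $j\ge1$, then $\operatorname{dist}(x)\le x-a$, which is at most the length of $\{F\ge j\}\cap(a,b)$. If $j\le0$, then $\operatorname{dist}(x)\le b-x$, which is at most the length of $\{F\le j-1\}\cap(a,b)$. These lengths sum to at most $\int_a^b|F|$. □

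For an integer $\theta\ge0$, let $\Phi_\theta$ be the sum over all gaps of the potential of the profile $(F-\theta)^+$. Let $d(r,S)$ be the distance from $r$ to the nearest site, whether or not that site still has a server.

**Lemma 4.** *Fix the state at a stage $m\ge1$, and let $\Phi'_\theta$ be the value of $\Phi_\theta$ after the next request. Then*
$$\mathbb E[\Phi'_\theta]\le\Big(1+\frac\gamma m\Big)\Phi_\theta+\frac{\Phi_\theta-\Phi_{\theta+1}}{\gamma m}.\tag{5}$$
*If $\varepsilon>0$, then also*
$$\mathbb E[\Phi'_0]\le\Big(1+\frac\gamma m\Big)\Phi_0+\frac2m\sum_{r\text{ pending}}d(r,S).\tag{6}$$

**Proof.** If the next request exhausts a site, two gaps merge. By Lemma 2(c), the merge cannot increase the potential. We may therefore evaluate the new function $F$ on the old gaps. A request located at an available site then changes nothing, and any other request affects only its own gap.

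Fix a gap $(a,b)$, and let $G=(F-\theta)^+$ on it. For a pending request $r$ in this gap, let $G^r$ be the profile after serving $r$.

If $r$ is served at $a$, then $F$ decreases by one on $(a,r)$, so $\Phi(G^r)\le\Phi(G)$.

If $r$ is served at $b$, then $r\ge\mu$ and $F$ increases by one on $[r,b)$. In this case $\hat G$ is unchanged on $(a,\mu)$. For $y\in(\mu,b)$ we have $z(y)<\mu$. Hence $\hat G(y)$ increases by $\Delta(y)$ if $r\le y$ and $F(y)\ge\theta$, and is unchanged otherwise.

For $y\in(\mu,b)$ with $F(y)\ge\theta$, let $p(y)$ be the number of pending requests in $[\mu,y]$ that would be served at $b$. If $F(y)<\theta$, let $p(y)=0$. We have shown that
$$\sum_{r\text{ pending in }(a,b)}\big(\Phi(G^r)-\Phi(G)\big)\le\int_\mu^bp(y)\Delta(y)\,dy .\tag{7}$$

Suppose that $p(y)\ge1$, and put $A=\hat G(z(y))$ and $B=G(y)$. Since $F$ drops at each pending request, $G\ge B+p(y)$ on $(a,\mu)$. In particular, $A-B\ge p(y)$, and Lemma 1(c) gives
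$$p(y)\Delta(y)\le\gamma\hat G(y)+\Delta(y).\tag{8}$$
If $p$ is not identically zero, then $G\ge1$ on $(a,\mu)$. By (8) and Lemma 2(d), the right side of (7) is then at most
$$\gamma\Phi(G)+\frac{\Phi(G)-\Phi((G-1)^+)}\gamma .$$
This bound holds trivially if $p\equiv0$. Each pending request arrives next with probability $1/m$, so summing over the gaps yields (5).

Now let $\varepsilon>0$ and $\theta=0$, and again suppose that $p(y)\ge1$. If $(z(y),y]$ contains a site, then $F$ drops there by at least one, in addition to its drops at pending requests. Thus $A-B-1\ge p(y)$, and Lemma 1(c) gives (8) without the term $\Delta(y)$.

Otherwise, $(z(y),y]$ contains a pending request $r$ but no site. Let $d=d(r,S)$. If $r-d$ is a site, then $z(y)\in[r-d,r)$. If not, then $r+d$ is a site and $y\in[r,r+d)$. Each request $r$ therefore accounts for a set of points $y$ of measure at most $2d(r,S)$. Since $\Delta\le1$, the right side of (7) is at most $\gamma\Phi(G)+2\sum_rd(r,S)$, where $r$ ranges over the pending requests in the gap. This yields (6). □

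We will also use the inequality
$$\prod_{i=m+1}^n\Big(1+\frac\gamma i\Big)\le\Big(\frac nm\Big)^\gamma\qquad(1\le m\le n),\tag{9}$$
which follows from $1+\gamma/i\le(1-1/i)^{-\gamma}$.

### 2.3. Proof of Theorem 1

Let $\varepsilon=0$. We cancel the last term of (5) by raising the threshold $\theta$ slowly.

Extend $\Phi_\theta$ to real $\theta\ge0$ by linear interpolation between consecutive integers. Inequality (5) remains valid by linearity. By Lemma 2(a), the function $\theta\mapsto\Phi_\theta$ is non-increasing and convex. Since $F$ takes integer values, Lemma 2(b) gives $\Phi_\theta\ge\frac\gamma2\int(F-\theta)^+$ for all real $\theta\ge0$.

Fix the state at stage $m$ and put $q=1/(\gamma m)$. By convexity,
$$q\,(\Phi_{\theta+q}-\Phi_{\theta+q+1})\le\Phi_\theta-\Phi_{\theta+q}.$$
Applying (5) at $\theta+q$ therefore gives
$$\mathbb E[\Phi'_{\theta+q}]\le\Phi_\theta+\frac\gamma m\Phi_{\theta+q}\le\Big(1+\frac\gamma m\Big)\Phi_\theta .$$
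We iterate this inequality with the thresholds $\theta_m=(H_n-H_m)/\gamma$, which satisfy $\theta_n=0$ and $\theta_{m-1}=\theta_m+1/(\gamma m)$. With (9) and Lemma 2(b) we obtain, for $1\le m\le n$,
$$\mathbb E\int(F_m-\theta_m)^+\le\frac1\gamma\Big(\frac nm\Big)^\gamma\int F_n^+ .$$
Reflecting the line gives the same inequality for $-F$. On $[0,D]$ we have $|F|\le(F-\theta)^++(-F-\theta)^++\theta$. Lemma 3 thus implies
$$C_m\le\frac{\mathbb E[W_m]}m\le\frac{n^\gamma}{\gamma\,m^{1+\gamma}}\,\mathsf{OPT}+\frac{\theta_m}mD .\tag{10}$$

The first claim follows by summing over $m$, because
$$\frac1\gamma\sum_{m\ge1}m^{-1-\gamma}\le\frac1\gamma\Big(1+\frac1\gamma\Big)<15,\qquad\sum_{m=1}^n\frac{\theta_m}m=\frac1\gamma\sum_{1\le m<i\le n}\frac1{mi}\le\frac{H_n^2}{2\gamma}\le2H_n^2 .$$

For the second claim, take $D=1$ and $m_0=\lceil\delta^{1/(1+\gamma)}n\rceil$. We use $C_m\le1$ for $m\le m_0$ and (10) for $m>m_0$. This gives
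$$\mathbb E[\mathsf{ALG}]\le m_0+\frac1{\gamma^2}\Big(\frac n{m_0}\Big)^\gamma\delta n+2H_n^2\le\Big(1+\frac1{\gamma^2}\Big)\delta^{1/(1+\gamma)}n+3H_n^2 ,$$
and $1+1/\gamma^2<13$. □

## 3. Upper bound with spare servers

With spare servers we can use (6) instead of (5), and no threshold is needed.

**Theorem 2.** *For every instance on the line and every $0<\varepsilon\le1$,*
$$\mathbb E[\mathsf{ALG}_\varepsilon]=O\big(\min\{n,1/\varepsilon\}^\gamma\big)\cdot\mathsf{OPT},$$
*where the implied constant is absolute.*

**Proof.** Each request is pending at stage $m$ with probability $m/n$, and $\sum_rd(r,S)\le\mathsf{OPT}$. Hence the last term of (6) has expectation at most $2\,\mathsf{OPT}/n$.

We iterate (6) for the instance and for its reflection. By Lemma 2(b), the two initial potentials sum to at most $\mathsf{OPT}/2$, and for $0\le m\le n$ we get
$$\frac\gamma2\,\mathbb E[W_m]\le\Big(\frac{\mathsf{OPT}}2+4\,\mathsf{OPT}\Big)\prod_{i=m+1}^n\Big(1+\frac\gamma i\Big).$$
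Since $9(1+\gamma)/\gamma<40$, inequality (9) yields
$$\max\big\{\mathbb E[W_m],\mathbb E[W_{m-1}]\big\}\le40\Big(\frac nm\Big)^\gamma\mathsf{OPT}\qquad(1\le m\le n).\tag{11}$$
By Lemma 3,
$$C_m\le40\,n^\gamma m^{-1-\gamma}\,\mathsf{OPT}.\tag{12}$$
Summing over $m$ gives $O(n^\gamma)\,\mathsf{OPT}$, which proves the theorem for $\varepsilon\le1/n$.

For larger $\varepsilon$ we need a better estimate for the last stages. We claim that
$$C_m\le\frac{\mathsf{OPT}}n+\frac{\mathbb E[W_{m-1}]}{\varepsilon n}.\tag{13}$$

We use a standard monotonicity property (cf. [3,9]): deleting a request from an arrival sequence leaves at least as many servers at every site. To see this, compare two runs, the first of which has at least as many servers as the second at every site. Suppose the next request picks site $s$ in the first run. In the second run, either $s$ is already exhausted or the request picks $s$ too. In both cases the comparison persists.

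Now fix a request $r$. Conditional on $r$ being served at stage $m$, its predecessors form a uniformly random sequence of $n-m$ other requests. We can generate such a sequence from an unconditioned random sequence of $n-m+1$ requests, by deleting $r$ if it occurs and the last entry otherwise. By monotonicity, the conditional expected cost of $r$ is at most $\mathbb E[\operatorname{dist}_{m-1}(r)]$.

Averaging over $r$, and applying the triangle inequality along an optimal matching, gives
$$C_m\le\frac1n\sum_r\mathbb E[\operatorname{dist}_{m-1}(r)]\le\frac1n\Big(\mathsf{OPT}+\sum_{s\in S}c_s\,\mathbb E[\operatorname{dist}_{m-1}(s)]\Big).$$
By Lemma 3, the last sum is at most $\mathbb E[W_{m-1}]/\varepsilon$. This proves (13).

Finally, let $\varepsilon>1/n$ and $m_0=\lfloor\varepsilon n\rfloor\ge\varepsilon n/2$. We use (11) and (13) for $m\le m_0$, and (12) for $m>m_0$. We obtain
$$\mathbb E[\mathsf{ALG}_\varepsilon]\le\Big(1+\frac{40\,n^\gamma m_0^{1-\gamma}}{(1-\gamma)\,\varepsilon n}+\frac{40}\gamma\Big(\frac n{m_0}\Big)^\gamma\Big)\mathsf{OPT}=O(\varepsilon^{-\gamma})\,\mathsf{OPT}.\qquad\square$$

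## 4. Lower bounds

We now show that the exponents in Theorems 1 and 2 are optimal. We read $1/0$ as $\infty$.

**Theorem 3.** *There are absolute constants $c,C>0$ with the following properties.*

*(i) For all $n$ and $0\le\varepsilon\le1$, some instance on the line with $n$ requests has $\mathsf{OPT}>0$ and $\mathbb E[\mathsf{ALG}_\varepsilon]\ge c\min\{n,1/\varepsilon\}^\gamma\,\mathsf{OPT}$.*

*(ii) For all $n$ and $(C/n)^{1+\gamma}\le\delta\le1$, some instance in $[0,1]$ with $n$ requests has $\mathsf{OPT}\le\delta n$ and $\mathbb E[\mathsf{ALG}]\ge c\,\delta^{1/(1+\gamma)}n$.*

*(iii) For no $\gamma'<\gamma$ does $\mathbb E[\mathsf{ALG}]\le O(n^{\gamma'})\,\mathsf{OPT}+n^{o(1)}D$ hold for all instances on the line.*

All three parts use one construction. Let $k\ge1$ be an integer, let $K\ge1$, and put
$$\alpha_j=K(1+\gamma)^k\gamma^{-j},\qquad n_j=\lceil\alpha_j\rceil\qquad(0\le j\le k).$$
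*Group $j$* consists of $n_j$ requests at the point $2^j$. We place $n_j$ servers at $2^j$ for $1\le j\le k$, and $n_0$ servers at $-1$.

We have $\sum_jn_j\le2\alpha_k/(1-\gamma)\le3K\rho^{-k}$. For any $n\ge3K\rho^{-k}$, we bring the number of requests to exactly $n$ by adding equally many requests and servers at $-1$. Then
$$0<\mathsf{OPT}\le2n_0\le4K(1+\gamma)^k=4K\,2^k\rho^{\gamma k},\tag{14}$$
where the last equality uses (1).

**Lemma 5.** *There is an absolute constant $K_0$ such that the following holds for all $K\ge K_0$ and $k\ge1$. Suppose that each of the sites $2,4,\dots,2^k$ has $\sigma\in\{0,1\}$ spare servers, and that the site $-1$ has any number of spare servers. Then greedy pays at least $2^kK/4$ with probability at least $1/2$.*

**Proof.** Give the requests independent uniform labels in $(0,1)$, and serve them in decreasing order of label. *Time $u$* is the moment at which exactly the requests with labels at least $u$ have been served. Let $P_j(u)$ be the number of requests of group $j$ that are pending at time $u$. It is binomial with parameters $n_j$ and $u$.

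Put $y_j=\alpha_j\rho^j=K(1+\gamma)^{k-j}$. Then $(\alpha_j+\alpha_{j+1})\rho^{j+1}=y_j$. Define
$$\eta_j=y_j^{-1/3},\qquad\lambda_j^\pm=\prod_{i=1}^j(1\pm5\eta_i),\qquad v_j^\pm=\lambda_j^\pm\rho^j .$$
The numbers $\eta_j$ increase geometrically with $j$, and their sum is $O(K^{-1/3})$. For large $K_0$ we therefore have $\eta_j\le1/10$, $\lambda_j^\pm\in[\frac12,2]$ and $v_j^\pm\in(0,1]$.

Consider the inequalities
$$|P_j(v)-\alpha_jv|\le\eta_j\alpha_jv\qquad\text{for }0\le j\le k\text{ and }v\in\{v_j^\pm,v_{j+1}^\pm\},\tag{15}$$
where $v_{k+1}^\pm$ is omitted. In each case $\alpha_jv=\Theta(y_j)$, and the mean of $P_j(v)$ is within $1$ of $\alpha_jv$. By Chebyshev's inequality, each case fails with probability $O(y_j^{-1/3})$. Thus all cases hold with probability $1-O(K^{-1/3})\ge1/2$. From now on we assume (15).

We show by induction on $j$ that there is a time $u_j\in[v_j^-,v_j^+]$ with two properties:

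* The sites $2,\dots,2^j$ are exhausted and have served only requests from groups $0,\dots,j$.
* For each $i>j$, the site $2^i$ has served exactly those requests of group $i$ that have arrived.

For $j=0$ we take $u_0=1$.

Suppose the claim holds for some $j<k$. At least $n_1+\dots+n_j$ requests of groups $0,\dots,j$ were served at the sites $2,\dots,2^j$. The site $-1$ therefore has room for all other requests of these groups, in addition to the requests located at $-1$. The site $2^{j+1}$ is available at time $u_j$, because $P_{j+1}(u_j)\ge P_{j+1}(v_{j+1}^-)>0$. Until it is exhausted, greedy acts as follows.

* Requests of group $j$ go to $2^{j+1}$, since $2^j<2^j+1$.
* Requests of a group $i<j$ go to $-1$, since $2^i+1<2^{j+1}-2^i$.
* All other requests are served at their own locations.

During this phase, the number of servers left at $2^{j+1}$ at time $u$ is
$$R(u)=P_j(u)+P_{j+1}(u)+\sigma-P_j(u_j),$$
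which is non-decreasing in $u$. Write $\eta=\eta_{j+1}\ge\eta_j$. From (15) and $v_j^-\le u_j\le v_j^+$ we get
$$R(v_{j+1}^+)\ge\lambda_j^+y_j\big[(1-\eta)(1+5\eta)-(1+\eta)\big]>0$$
and
$$R(v_{j+1}^-)\le1+\lambda_j^-y_j\big[(1+\eta)(1-5\eta)-(1-\eta)\big]\le1-3\eta\lambda_j^-y_j<0 .$$
The last step uses $\eta y_j\ge K^{2/3}$ and $\lambda_j^-\ge1/2$. The site $2^{j+1}$ is thus exhausted at a time $u_{j+1}\in[v_{j+1}^-,v_{j+1}^+]$, which completes the induction.

At time $u_k$ only the site $-1$ has servers left. At least $P_k(v_k^-)\ge(1-\eta_k)K/2\ge K/4$ requests at $2^k$ are still pending, and each of them pays more than $2^k$. □

**Proof of Theorem 3.** (i) Let $n'=\min\{n,1/\varepsilon\}$. If $n'<3K_0/\rho$, put all servers at $0$ and all requests at $1$. Then $\mathsf{ALG}_\varepsilon=\mathsf{OPT}$, which suffices for small $c$.

Otherwise, take $K=K_0$ and the largest $k$ with $3K_0\rho^{-k}\le n'$. Since $\varepsilon n_j\le1$, each site $2^j$ receives one spare server if $\varepsilon>0$ and none if $\varepsilon=0$. By Lemma 5 and (14),
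$$\frac{\mathbb E[\mathsf{ALG}_\varepsilon]}{\mathsf{OPT}}\ge\frac{\rho^{-\gamma k}}{32}\ge\frac1{32}\Big(\frac{\rho n'}{3K_0}\Big)^\gamma .$$

(ii) Let $C=4K_0/\rho$ and $t=\delta^{1/(1+\gamma)}$. Choose $k\ge1$ with $\rho t\le\rho^k\le t$, and let $K=\rho^kn/4$. Then $K\ge K_0$ and $3K\rho^{-k}\le n$. Scale the instance by $1/(2^k+1)$ and translate it into $[0,1]$. By (14),
$$\mathsf{OPT}\le4K\rho^{\gamma k}=\rho^{(1+\gamma)k}n\le\delta n .$$
By Lemma 5, $\mathbb E[\mathsf{ALG}]\ge K/16\ge\rho tn/64$.

(iii) Choose $\xi\in(0,1)$ with $\gamma(1-\xi)>\gamma'$, and apply (ii) with $\delta=n^{-(1+\gamma)(1-\xi)}$ for large $n$. The instance has $D\le1$, $\mathsf{OPT}\le n^{\xi-\gamma(1-\xi)}$ and $\mathbb E[\mathsf{ALG}]\ge cn^\xi$. The proposed upper bound would be $o(n^\xi)$. □

The random order is essential in Theorem 2. Take $n_j=k+1-j$ in the construction, give each site one spare server, and let the groups arrive from left to right. Then group $j$ exhausts the site $2^{j+1}$ for every $j<k$, and the last request pays more than $2^k$. Since $\mathsf{OPT}\le2(k+1)$ and $n=\Theta(k^2)$, the ratio under this order is $2^{\Omega(\sqrt n)}$.

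## References

[1] M. Akbarpour, Y. Alimohammadi, S. Li, A. Saberi, The value of excess supply in spatial matching markets, arXiv:2104.03219, 2021.

[2] S. Arndt, J. Ascher, K. Pruhs, Resource augmentation analysis of the greedy algorithm for the online transportation problem, arXiv:2307.08832, 2023.

[3] E. Balkanski, Y. Faenza, N. Périvier, The power of greedy for online minimum cost matching on the line, in: Proc. EC, 2023; arXiv:2210.03166.

[4] I. Caragiannis, A. Filos-Ratsikas, S.K.S. Frederiksen, K.A. Hansen, Z. Tan, Truthful facility assignment with resource augmentation: An exact analysis of serial dictatorship, Math. Program. 203 (2024) 901–930; arXiv:1602.08023.

[5] M. Charikar, A. Haqi, J. Hastings, Y. Huang, P. Ramakrishnan, Sublinear metric distortion for matching, arXiv:2611.05777, 2026.

[6] Y.-K. Che, F. Kojima, Asymptotic equivalence of probabilistic serial and random priority mechanisms, Econometrica 78 (5) (2010) 1625–1672.

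[7] C. Chung, K. Pruhs, P. Uthaisombut, The online transportation problem: On the exponential boost of one extra server, in: Proc. LATIN, 2008.

[8] M. Gairing, M. Klimm, Greedy metric minimum online matchings with random arrivals, Oper. Res. Lett. 47 (2019) 88–91.

[9] A. Gupta, K. Lewi, The online metric matching problem for doubling metrics, in: Proc. ICALP, 2012, pp. 424–435.

[10] B. Kalyanasundaram, K. Pruhs, Online weighted matching, J. Algorithms 14 (3) (1993) 478–488.

[11] B. Kalyanasundaram, K. Pruhs, The online transportation problem, SIAM J. Discrete Math. 13 (3) (2000) 370–383.

[12] S. Khuller, S.G. Mitchell, V.V. Vazirani, On-line algorithms for weighted bipartite matching and stable marriages, Theoret. Comput. Sci. 127 (2) (1994) 255–267.

[13] S. Raghvendra, A robust and optimal online algorithm for minimum metric bipartite matching, in: Proc. APPROX, 2016, pp. 18:1–18:16.

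[14] S. Raghvendra, Optimal analysis of an online algorithm for the bipartite matching problem on a line, in: Proc. SoCG, 2018, pp. 67:1–67:14.

[15] M. Yang, S.H. Yu, Optimal analysis of Greedy for stochastic online Euclidean matching: flat torus to the rescue, arXiv:2609.23947, 2026.
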